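\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}{Definition}[section]
\newtheorem{assm}{Assumption}[section]
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Hp}{\mathcal H^{n,p}_+}
\newcommand{\Hr}{\mathcal H^{n,r}_+}
\newcommand{\D}{\mathrm D}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\allowdisplaybreaks

\title{Optimal Hessian conditioning at a rank-deficient minimizer:\\ two damped metrics for Hermitian PSD fixed-rank constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Riemannian Hessian of a smooth cost on the Hermitian positive semidefinite matrices of rank $p$, near a minimizer of rank $r<p$ at which the Euclidean gradient vanishes. Suppose that the Euclidean Hessian lies between $A$ and $B$ on tangent spaces. Zheng, Huang, Vandereycken and Zhang bounded the condition number for two metrics along sequences on which the gradient is small compared with the $p$th eigenvalue. For the eigenvalue problem no such sequence exists. We remove this assumption by adding to either metric a Grassmannian term whose weight is determined by the norm of the gradient. For the damped embedded metric, the spectrum of the Hessian is asymptotically contained in $[A,B]$ along every approach to the minimizer, for all $r\le p$ and all $B/A$. This interval is optimal. We also give a version with an explicit radius that does not depend on the dimensions. The change of metric is unavoidable: every metric chosen independently of the cost produces negative eigenvalues arbitrarily near a generic rank-deficient minimizer. Finally, a restarted Riemannian conjugate gradient method in the damped metric has a local rate arbitrarily close to $(\sqrt B-\sqrt A)/(\sqrt B+\sqrt A)$, without knowledge of $r$.
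\end{abstract}

\noindent\textbf{Keywords:} Riemannian optimization, Hermitian positive semidefinite matrices, rank overestimation, Riemannian Hessian, condition number, desingularization, conjugate gradient

\section{Introduction}

\subsection{The fixed-rank constraint and rank-deficient minimizers}
Let $\Hp$ be the manifold of $n\times n$ Hermitian positive semidefinite (PSD) matrices of rank $p<n$. The problem
\[
\text{minimize } f(X)\quad\text{subject to } X\in\Hp
\]
is a standard low-memory substitute for minimizing $f$ over the PSD cone. It appears in phase retrieval, matrix completion and eigenvalue computations. The rank $r$ of the solution $\hat X$ is often unknown or deliberately overestimated, so that $r<p$. Then $\hat X$ lies outside the manifold, and the $p$th eigenvalue $\sigma_p(X)$ tends to zero as $X\to\hat X$. We ask whether the Riemannian Hessian can nevertheless remain well conditioned.

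\subsection{Known estimates for three metrics}
Zheng, Huang, Vandereycken and Zhang \cite{ZHVZ} compared the Bures--Wasserstein metric $g^1$, the scaled quotient metric $g^2$ of \cite{HGZ}, and the metric $g^3$ of the embedded geometry. Suppose that $\nabla^2f$ lies between $A$ and $B$ on the tangent spaces near $\hat X$. Their main theorem \cite[Theorem 7.1]{ZHVZ} bounds the Rayleigh quotient $\rho^i$ of the Riemannian Hessian under $g^i$. The bounds for $g^1$ degenerate with $\sigma_1/\sigma_p$, even where the gradient vanishes. For the other two metrics they are
\begin{equation}\label{eq:old}
2A-4(\sqrt p+1)\chi\le\rho^2\le4B+4(\sqrt p+1)\chi,\qquad
A-\chi\le\rho^3\le B+\chi,\qquad
\chi:=\frac{\norm{\nabla f(X)}}{\sigma_p(X)}.
\end{equation}
For $r<p$ they assume that $\nabla f(\hat X)=0$. They also assume that, along the sequence considered, the limit of $\chi$ is at most $A/(4\sqrt p+4)$ for $g^2$ and at most $A/2$ for $g^3$ \cite[Assumption 7.2]{ZHVZ}. This gives the limiting intervals $[A,4B+A]$ and $[A/2,B+A/2]$.

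The second assumption is restrictive. For $f(X)=\frac12\norm{X-\hat X}_F^2$ we have $A=B=1$, while Weyl's inequality gives $\norm{\nabla f(X)}\ge\sigma_{r+1}(X)\ge\sigma_p(X)$. Thus $\chi\ge A$ at every point, and no sequence satisfies the assumption. It also cannot just be dropped, because for this same cost $\rho^2$ and $\rho^3$ are unbounded below near $\hat X$ (Remark~\ref{rem:unbounded}).

\subsection{Main results: conditioning on a full neighborhood of the minimizer}
Let $P$ be the orthogonal projector onto the range of $X$, and let $\dot P$ be its derivative along a tangent vector $\zeta$. We consider the metrics
\[
\hat g^2(\zeta,\zeta)=g^2(\zeta,\zeta)+\tfrac12\alpha\norm{\dot P}_F^2,\qquad
\hat g^3(\zeta,\zeta)=g^3(\zeta,\zeta)+\alpha\norm{\dot P}_F^2,\qquad \alpha=\varphi(s),
\]
where $s$ is the squared norm of the Riemannian gradient in the new metric itself. The weight $\alpha$ is found from one monotone scalar equation. It requires neither $r$ nor $f(\hat X)$.

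With $\varphi(s)=s\log(1+1/s)$, Theorem~\ref{thm:main} shows that the Rayleigh quotients $\hat\rho^i$ of the new Hessians satisfy
\[
2A\le\liminf_{X\to\hat X}\hat\rho^2\le\limsup_{X\to\hat X}\hat\rho^2\le4B,\qquad
A\le\liminf_{X\to\hat X}\hat\rho^3\le\limsup_{X\to\hat X}\hat\rho^3\le B,
\]
uniformly in the tangent vector and with no condition on $\chi$. These are the bounds that \eqref{eq:old} gives when the rank is known exactly. With $\varphi(s)=\mu s$, they hold up to an error $\varepsilon A$ on a ball of explicit radius. Here the Hessian is that of the Levi-Civita connection of $\hat g^i$, so it includes the derivative of $\alpha$. This derivative supplies the positivity in the directions that rotate the $p-r$ superfluous eigenvectors.

\subsection{Related work}
Luo, Li and Zhang \cite{LLZ} compare the Hessian spectra of embedded and quotient geometries at stationary points of the fixed-rank manifold. Luo and Garc\'ia Trillos \cite{LGT} prove local geodesic convexity under $g^1$ when $r=p$. They name the choice of metric and the overparameterized case as directions for further work. Metrics adapted to the cost are developed in \cite{MS}.

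For $r<p$, fast local convergence has been obtained without positive definiteness of a Riemannian Hessian. Zhang, Fattahi and Zhang \cite{ZFZ} and D\'iaz, Jiang and Labassi \cite{DJL} prove linear convergence of factorized methods with Levenberg--Marquardt damping, which adds a multiple of the Euclidean metric on the factor. The idea of tying the damping to a gradient norm is taken from \cite{ZFZ}. For least squares costs with a restricted isometry property, Luo and Zhang \cite{LZ} prove linear convergence of Riemannian gradient descent and quadratic convergence of the Riemannian Gauss--Newton method.

The closest geometric construction is the desingularization of Khrulkov and Oseledets \cite{KO}, which records a subspace together with the matrix. Rebjock and Boumal \cite{RB} equip it, for rectangular matrices, with the metric $\norm{\dot X}_F^2+\alpha\norm{\dot P}_F^2$ for a constant $\alpha$. They obtain a Polyak--{\L}ojasiewicz inequality and fast local rates, including superlinear ones for second-order methods. We use the Hermitian form of this manifold and of their metric. With a constant weight the Hessian is singular at the minimizers, since these form a manifold of positive dimension when $r<p$. The new ingredient here is a weight that vanishes at a specific rate, together with the resulting spectral estimates.

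\subsection{Contributions}
First, we prove optimal two-sided bounds for the Riemannian Hessian on a full punctured neighborhood of a rank-deficient minimizer (Theorem~\ref{thm:main}). The only hypotheses are the bounds $A,B$ and the condition $\nabla f(\hat X)=0$, both of which are also used in the rank-deficient analysis of \cite{ZHVZ}.

Second, we prove that no metric independent of the cost has this property, even when $A=B=1$ (Theorem~\ref{thm:nogo}).

Third, we show that the condition number $B/A$ governs an actual algorithm. A restarted conjugate gradient (CG) method under $\hat g^3$ has a local rate arbitrarily close to the classical rate of linear CG (Theorem~\ref{thm:cg}).

\subsection{Organization of the paper}
Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:geometry} defines the damped metrics and their geometric operators. Section~\ref{sec:rayleigh} contains the Rayleigh quotient estimates and the obstruction for fixed metrics. Section~\ref{sec:cg} treats the CG method. The Hessian is calculated in Appendix~\ref{app:hessian}.

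\section{Notation}\label{sec:notation}
All vector spaces are real, with inner product $\ip{Y,Z}=\Re\tr(Y^*Z)$. We write $\norm\cdot_F$ for the Frobenius norm, $\norm\cdot$ for the spectral norm, and $[Y,Z]=YZ-ZY$. For an orthogonal projector $P$, put $P^\perp=I-P$. The cost $f$ is a smooth function on the Hermitian $n\times n$ matrices, with Euclidean gradient $\nabla f$ and Euclidean Hessian $\nabla^2f$.

Throughout, $1\le r\le p<n$ and $\hat X\in\Hr$. The smallest positive eigenvalue of $\hat X$ is $\hat\sigma_r$, and $\hat P$ is the projector onto its range. At a point $X$ we abbreviate
\[
E=X-\hat X,\qquad \delta=\norm E_F,\qquad G=\nabla f(X).
\]

\section{The geometry of $\Hp$ under two damped metrics}\label{sec:geometry}

\subsection{Tangent space}
Following \cite{KO,RB}, let
\[
\mathcal D=\{(X,P):\ X=X^*,\ P\text{ is an orthogonal projector of rank }p,\ PX=X\}.
\]
This is a vector bundle over the Grassmannian. We identify $\Hp$ with the open subset on which $X$ is positive definite on the range of $P$.

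A \emph{frame} at $(X,P)$ is a unitary matrix $W=\bmat{U&U_\perp}$ with $P=UU^*$. Then $X=U\Sigma U^*$ for a Hermitian $\Sigma$, whose eigenvalues are denoted by $\sigma_1\ge\dots\ge\sigma_p$. We take $\Sigma$ diagonal when convenient. The blocks of $W^*GW$ are denoted by $G_{11}$, $G_{21}$ and $G_{22}$. For $S$ Hermitian and $N\in\mathbb C^{(n-p)\times p}$, put
\begin{equation}\label{eq:chart}
\Omega(N)=\bmat{0&-N^*\\N&0},\quad W_N=We^{\Omega(N)},\quad
\Psi(S,N)=\bigl(W_N\diag(S,0)W_N^*,\ W_N\diag(I_p,0)W_N^*\bigr).
\end{equation}
The map $\Psi$ parameterizes $\mathcal D$ near $\Psi(\Sigma,0)=(X,P)$. A tangent vector is therefore a pair $\zeta=(H,L)$, with $H$ Hermitian and $L\in\mathbb C^{(n-p)\times p}$. The derivatives of $X$ and $P$ along $\zeta$ are
\[
J\zeta:=W\bmat{H&\Sigma L^*\\L\Sigma&0}W^*,\qquad \dot P=W\bmat{0&L^*\\L&0}W^*.
\]
On $\Hp$, the map $J$ is an isomorphism onto $T_X\Hp=\{Z=Z^*:P^\perp ZP^\perp=0\}$.

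\subsection{The metrics and the Riemannian gradient}
The embedded metric is $g^3(\zeta,\zeta)=\norm{J\zeta}_F^2$. To define $g^2$, write $X=YY^*$ and $J\zeta=Y\dot Y^*+\dot YY^*$, where $\dot Y=YS+U_\perp N$ with $S$ Hermitian. Then $g^2(\zeta,\zeta)=\norm{\dot YY^*}_F^2$, and the nonzero blocks of $W^*\dot YY^*W$ are $H/2$ and $L\Sigma$. Hence
\[
g^i(\zeta,\zeta)=c\norm H_F^2+2b\norm{L\Sigma}_F^2,\qquad
(c,b)=\begin{cases}(\frac14,\frac12),&i=2,\\(1,1),&i=3.\end{cases}
\]
In particular,
\begin{equation}\label{eq:equiv}
c\norm{J\zeta}_F^2\le g^i(\zeta,\zeta)\le b\norm{J\zeta}_F^2.
\end{equation}

Given a smooth positive function $\alpha$ on an open subset of $\mathcal D$, define a Riemannian metric there by
\begin{equation}\label{eq:metric}
\hat g^i=g^i+q,\qquad q(\zeta,\zeta)=b\alpha\norm{\dot P}_F^2=2b\alpha\norm L_F^2.
\end{equation}
With $D=\Sigma^2+\alpha I$, this reads $\hat g^i(\zeta,\zeta)=c\norm H_F^2+2b\norm{LD^{1/2}}_F^2$. On $\Hp$ we also allow $\alpha\equiv0$, which gives $g^i$.

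Since $\D f[\zeta]=\ip{G_{11},H}+2\ip{G_{21}\Sigma,L}$, the Riemannian gradient $\xi=(H_\xi,L_\xi)$ and its squared norm $s=\hat g^i(\xi,\xi)$ are
\begin{equation}\label{eq:grad}
H_\xi=\frac1cG_{11},\qquad L_\xi=\frac1bG_{21}\Sigma D^{-1},\qquad
s=\frac1c\norm{G_{11}}_F^2+\frac2b\norm{G_{21}\Sigma D^{-1/2}}_F^2.
\end{equation}

\begin{defn}[Damped metric]\label{def:damped}
Let $\varphi:(0,\infty)\to(0,\infty)$ be smooth, with $\tau(s):=s\varphi'(s)/\varphi(s)\in[0,1]$. On the set of noncritical points of $f$ in $\mathcal D$, the metric \emph{damped by $\varphi$} is \eqref{eq:metric} with $\alpha$ determined by $\alpha=\varphi(s)$, where $s$ is given by \eqref{eq:grad}.
\end{defn}

At a noncritical point, $s$ is a positive, bounded and nonincreasing function of $\alpha>0$. So $\alpha-\varphi(s)$ is negative for small $\alpha$ and has derivative at least $1$. It has exactly one zero, which depends smoothly on the point by the implicit function theorem. We use two choices of $\varphi$:
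\[
\varphi_\mu(s)=\mu s,\quad\tau=1;\qquad\qquad
\varphi_{\log}(s)=s\log(1+1/s),\quad\tau=1-\frac1{(1+s)\log(1+1/s)}.
\]
On $\Hp$ we have $g^i\le\hat g^i\le(1+\alpha/\sigma_p^2)g^i$. Thus the damping is negligible wherever $\sqrt\alpha$ is small compared with $\sigma_p$.

\subsection{Retraction and vector transport}\label{sec:retraction}
For $\zeta=(H,L)$ we use the retraction $(X^+,P^+)=\Psi(\Sigma+H,L)$. The transport $\mathcal T_\zeta\zeta'$ of $\zeta'=(H',L')$ is the tangent vector at $(X^+,P^+)$ whose coordinates in the frame $W_L$ are again $(H',L')$. Neither operation depends on the choice of $W$. Only $U$ and $U_\perp L$ need to be stored. Since $\Omega(L)$ has rank at most $2p$, both operations cost $O(np^2)$ flops.

\begin{lem}\label{lem:retraction}
The retraction and the transport satisfy $\norm{P^+-P}\le2\norm L$ and
\[
\norm{X^+-X-J\zeta}_F\le3\norm L\norm{J\zeta}_F,\qquad
\norm{J\mathcal T_\zeta\zeta'-J\zeta'}_F\le2\norm L\norm{J\zeta'}_F+2\norm{L'}\norm{J\zeta}_F.
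\]
\end{lem}
\begin{proof}
We may take $W=I$. Put $Q_t=e^{t\Omega(L)}$ and $\tilde H=\diag(H,0)$. Then $\norm{Q_tZQ_t^*-Z}\le2t\norm L\norm Z$ for $t\ge0$, and the same holds with Frobenius norms of $Z$ and of the difference. This gives the first bound. The matrix $J\zeta$ is the orthogonal sum of $\tilde H$ and $[\Omega(L),X]$. The other two bounds now follow from
\[
X^+-X=Q_1\tilde HQ_1^*+\int_0^1Q_t[\Omega(L),X]Q_t^*\,dt,\qquad
J\mathcal T_\zeta\zeta'=Q_1\bigl(J\zeta'+[\Omega(L'),\tilde H]\bigr)Q_1^*.\qedhere
\]
\end{proof}

\subsection{Riemannian Hessian operator}
Write $h(\zeta,\zeta')=\hat g^i(\Hess f[\zeta],\zeta')$ for the Riemannian Hessian under $\hat g^i$. The following formula is proved in Appendix~\ref{app:hessian}.

\begin{prop}\label{prop:hessian}
For any weight $\alpha$ in \eqref{eq:metric},
\begin{equation}\label{eq:hessian}
h(\zeta,\zeta)=\ip{\nabla^2f(X)[J\zeta],J\zeta}+R_i(\zeta)+b\,\D\alpha[\xi]\norm L_F^2-2b\,\D\alpha[\zeta]\ip{L_\xi,L},
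\end{equation}
where
\begin{align*}
R_2(\zeta)&=2\ip{G_{22}L,L\Sigma}+2\ip{LG_{11},L\Sigma}+\ip{G_{21}(4I-3\Sigma^2D^{-1}),LH}-\ip{G_{21}\Sigma D^{-1}H,L\Sigma},\\
R_3(\zeta)&=2\ip{G_{22}L,L\Sigma}+4\alpha\ip{G_{21}D^{-1},LH}.
\end{align*}
\end{prop}

For a damped metric, the derivative of the weight can be expressed through the Hessian itself.

\begin{prop}\label{prop:identity}
Let $\hat g^i$ be damped by $\varphi$. With $\nu=\xi/\sqrt s$ and $\tau=\tau(s)$,
\begin{equation}\label{eq:identity}
h(\zeta,\zeta)=\ip{\nabla^2f(X)[J\zeta],J\zeta}+R_i(\zeta)+\tau\,h(\nu,\nu)\,q(\zeta,\zeta)-2\tau\,h(\nu,\zeta)\,q(\nu,\zeta).
\end{equation}
\end{prop}
\begin{proof}
The connection is compatible with the metric, so $\D s[\zeta]=2h(\xi,\zeta)$. Hence $\D\alpha[\zeta]=2\tau\alpha\,h(\xi,\zeta)/s$. Substitute this in \eqref{eq:hessian} and use $q(\zeta',\zeta)=2b\alpha\ip{L',L}$.
\end{proof}

\section{Estimates of the Rayleigh quotient near a rank-deficient minimizer}\label{sec:rayleigh}

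\begin{defn}
For $X\in\Hp$ and $\zeta\ne0$, the Rayleigh quotient under $\hat g^i$ is $\hat\rho^i(X,\zeta)=h(\zeta,\zeta)/\hat g^i(\zeta,\zeta)$. When $\alpha\equiv0$ we denote it by $\rho^i(X,\zeta)$.
\end{defn}

\subsection{The estimates for the damped metrics}
We keep \cite[Assumption 7.1]{ZHVZ} and the vanishing of the gradient at $\hat X$.

\begin{assm}\label{assm:main}
We have $\nabla f(\hat X)=0$. There are $\epsilon_0>0$ and $0<A\le B$ such that
\[
A\norm Z_F^2\le\ip{\nabla^2f(X)[Z],Z}\le B\norm Z_F^2
\]
for all $X\in\Hp$ with $\delta<\epsilon_0$ and all $Z\in T_X\Hp$.
\end{assm}

Put $A_i=A/b$ and $B_i=B/c$, that is,
\[
(A_2,B_2)=(2A,4B),\qquad(A_3,B_3)=(A,B).
\]
To state an explicit radius, we use constants $0<a\le A$ and $\Lambda\ge B$ for which
\begin{equation}\label{eq:reg}
\ip{G,E}\ge a\delta^2,\qquad
|\ip{G,Z}|\le\Lambda\delta\norm Z_F\quad\text{for all Hermitian $Z$ of rank at most $2p$}.
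\end{equation}
This is not an additional restriction on $f$: by Lemma~\ref{lem:reg} below, such constants always exist near $\hat X$. We write $K=\Lambda/a\ge1$.

\begin{thm}\label{thm:main}
Let $\hat X\in\Hr$ with $1\le r\le p$, let Assumption~\ref{assm:main} hold, and let $i\in\{2,3\}$.
\begin{enumerate}
\item Let $\hat g^i$ be damped by $\varphi_{\log}$. For every $\varepsilon>0$ there is $\delta_*>0$ such that, at every $X\in\Hp$ with $0<\delta\le\delta_*$, the metric is defined and
\begin{equation}\label{eq:main}
A_i-\varepsilon A\le\hat\rho^i(X,\zeta)\le B_i+\varepsilon A\qquad\text{for all }\zeta\ne0.
\end{equation}
\item Let $0<\varepsilon\le1$, and let $\hat g^i$ be damped by $\varphi_\mu$ with $\mu\ge\bigl(200K^2/(\varepsilon a)\bigr)^2$. Then the metric is defined and \eqref{eq:main} holds at every $X\in\Hp$ that satisfies \eqref{eq:reg}, $\delta<\epsilon_0$ and
\[
0<\delta\le\frac{\hat\sigma_r}{\mu a^2}.
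\]
\end{enumerate}
\end{thm}

\begin{rem}
Let $f(X)=\frac12\norm{\mathcal A(X-\hat X)}_2^2$, where $A\norm Z_F^2\le\norm{\mathcal AZ}_2^2\le B\norm Z_F^2$ for Hermitian $Z$ of rank at most $2p$. Then $\epsilon_0=\infty$, and by the Cauchy--Schwarz inequality \eqref{eq:reg} holds everywhere with $a=A$ and $\Lambda=B$. For the smallest admissible $\mu$, the radius in part 2 is $(\varepsilon/200)^2(A/B)^4\hat\sigma_r$. It does not depend on $n$, on $p$, or on the largest eigenvalue of $\hat X$.
\end{rem}

\begin{rem}
The constants $A_i$ and $B_i$ in part 1 are optimal. Let $u$ be a unit eigenvector of $\hat X$ with positive eigenvalue, and let $z$ be a unit vector in $\ker\hat X$. Take $f$ quadratic, such that $\nabla^2f$ has spectrum in $[A,B]$ and has the eigenvectors $uu^*$ for $B$ and $uz^*+zu^*$ for $A$. Let $X=\hat X+tP$, where $P\hat X=\hat X$, $Pz=0$ and $t\downarrow0$. For $J\zeta=uu^*$, identity \eqref{eq:identity} gives $\hat\rho^i=B_i$. For $J\zeta=uz^*+zu^*$, both $R_i(\zeta)$ and $q(\zeta,\zeta)$ tend to zero, so $\hat\rho^i\to A_i$.
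\end{rem}

We now prove Theorem~\ref{thm:main}. The first lemma bounds the terms of the Hessian that are linear in $G$.

\begin{lem}\label{lem:first}
For $X\in\Hp$ and $\alpha\ge0$,
\[
|R_i(\zeta)|\le\bar R\,\hat g^i(\zeta,\zeta),\qquad \bar R:=\frac{8\norm G}{\sqrt{\sigma_p^2+\alpha}}.
\]
\end{lem}
\begin{proof}
Put $d=\sqrt{\sigma_p^2+\alpha}$, $x=\sqrt c\,\norm H_F$ and $y=\sqrt{2b}\,\norm{LD^{1/2}}_F$, so that $\hat g^i(\zeta,\zeta)=x^2+y^2$. We have
\[
\norm L_F\le\frac y{\sqrt{2b}\,d},\quad\norm{L\Sigma}_F\le\frac y{\sqrt{2b}},\quad
\norm{\Sigma D^{-1}}\le\frac1d,\quad\norm{\alpha D^{-1}}\le1,\quad\norm{4I-3\Sigma^2D^{-1}}\le4.
\]
Each block of $G$ has spectral norm at most $\norm G$, and $|\ip{Z,LH}|=|\ip{ZH,L}|\le\norm Z\norm H_F\norm L_F$. Estimating term by term gives
\[
|R_2(\zeta)|\le\frac{\norm G}d\,(2y^2+2y^2+8xy+2xy),\qquad
|R_3(\zeta)|\le\frac{\norm G}d\,(y^2+2\sqrt2\,xy).
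\]
The largest eigenvalues of these two quadratic forms in $(x,y)$ are $2+\sqrt{29}<8$ and $2$.
\end{proof}

With $\alpha\equiv0$, this lemma already replaces the factor $4(\sqrt p+1)$ in \eqref{eq:old} by $8$.

The next lemma resolves the implicit identity \eqref{eq:identity}. It involves the share of the damping term in the norm of the gradient,
\[
\theta:=\sqrt{q(\nu,\nu)}=\sqrt{q(\xi,\xi)/s}.
\]

\begin{lem}\label{lem:pointwise}
Let $X\in\Hp$ be noncritical with $\delta<\epsilon_0$, and let $\hat g^i$ be damped by $\varphi$. If $\theta\le\frac14$, then for all $\zeta\ne0$,
\[
\tau A_i-4\bar R-5\theta B_i\le\hat\rho^i(X,\zeta)\le B_i+4\bar R+5\theta B_i.
\]
\end{lem}
\begin{proof}
Let $\hat g^i(\zeta,\zeta)=1$ and $t=q(\zeta,\zeta)$, so that $g^i(\zeta,\zeta)=1-t$. By \eqref{eq:equiv} and Assumption~\ref{assm:main},
\begin{equation}\label{eq:second}
A_i(1-t)\le\ip{\nabla^2f(X)[J\zeta],J\zeta}\le B_i(1-t).
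\end{equation}
First take $\zeta=\nu$ in \eqref{eq:identity}. This gives
\[
(1+\tau\theta^2)\,h(\nu,\nu)=\ip{\nabla^2f(X)[J\nu],J\nu}+R_i(\nu).
\]
Since $(1-\theta^2)/(1+\tau\theta^2)\ge1-2\theta^2$, we obtain
\begin{equation}\label{eq:radial}
h(\nu,\nu)\ge A_i(1-2\theta^2)-\bar R,\qquad|h(\nu,\nu)|\le B_i+\bar R.
\end{equation}

Now let $\zeta$ be any unit vector, and let $\norm h$ be the operator norm of the Hessian under $\hat g^i$. By the Cauchy--Schwarz inequality for $q$, the last term of \eqref{eq:identity} has modulus at most $2\theta\norm h$. Hence \eqref{eq:second} and \eqref{eq:radial} give
\begin{align*}
|h(\zeta,\zeta)|&\le B_i(1-t)+\bar R+t(B_i+\bar R)+2\theta\norm h\le B_i+2\bar R+2\theta\norm h,\\
h(\zeta,\zeta)&\ge A_i(1-t)-\bar R+\tau t\bigl(A_i-2\theta^2A_i-\bar R\bigr)-2\theta\norm h
\ge\tau A_i-2\theta^2A_i-2\bar R-2\theta\norm h.
\end{align*}
Because $h$ is symmetric and $2\theta\le\frac12$, the first line implies $\norm h\le2(B_i+2\bar R)$. Thus $2\theta\norm h\le4\theta B_i+2\bar R$. Together with $2\theta^2A_i\le\theta B_i$, this proves both bounds.
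\end{proof}

It remains to make $\bar R$ and $\theta$ small. The next three lemmas are stated on $\mathcal D$, because Section~\ref{sec:cg} needs them there. For orthogonal projectors $P_1,P$ with $PP_1=P_1$, define
\[
V(P_1,P)=\{Z=Z^*:\ P^\perp ZP_1^\perp=0\}.
\]
The orthogonal projection of a Hermitian $Z$ onto this space is $PZP+P^\perp ZP_1+P_1ZP^\perp$. The first of the three lemmas is a variant of the standard second-order bound for the normal part of the error; compare \cite{WCCL,LZ}.

\begin{lem}\label{lem:align}
Let $(X,P)\in\mathcal D$ with $\delta\le\hat\sigma_r/4$. Then $\sigma_r\ge\frac34\hat\sigma_r$, and $|\sigma_j|\le\delta$ for $j>r$. Let $P_1$ be the spectral projector of $X$ for $\sigma_1,\dots,\sigma_r$, and let $E'$ be the projection of $E$ onto $V(P_1,P)$. Then $E-E'$ has rank at most $2r$, and
\[
\norm{E-E'}_F\le\delta^2/\hat\sigma_r.
\]
\end{lem}
\begin{proof}
The eigenvalue bounds follow from Weyl's inequality. Split $\mathbb C^n$ into the ranges of $P_1$ and $P_1^\perp$, and write $\hat X=\bmat{M&C^*\\C&N}$. The matrix $X$ is block diagonal in this splitting. Therefore $2\norm C_F^2\le\delta^2$ and $M\succeq(\sigma_r-\delta)I\succeq\frac12\hat\sigma_rI$. Since $\hat X$ has rank $r$, we have $N=CM^{-1}C^*$, and so $\norm N_F\le\tr N\le\delta^2/\hat\sigma_r$.

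Put $P_2=P-P_1$. As $P^\perp X=0$,
\[
E-E'=P_1^\perp EP_1^\perp-P_2EP_2=P_2\hat XP_2-P_1^\perp\hat XP_1^\perp.
\]
This is a difference of two matrices of rank at most $r$. It equals $-N$ with one diagonal block set to zero, so its Frobenius norm is at most $\norm N_F$.
\end{proof}

As $X\to\hat X$ we have $P_1\to\hat P$. Lemma~\ref{lem:align} therefore has the following consequence for a sequence $(X_j,P_j)\in\mathcal D$ and positive numbers $t_j\to0$:
\begin{equation}\label{eq:limit}
P_j\to P\ \text{ and }\ (X_j-\hat X)/t_j\to z\quad\Longrightarrow\quad P\hat X=\hat X\ \text{ and }\ z\in V(\hat P,P).
\end{equation}

\begin{lem}\label{lem:reg}
Let Assumption~\ref{assm:main} hold.
\begin{enumerate}
\item If $(\hat X,P)\in\mathcal D$, then $A\norm Z_F^2\le\ip{\nabla^2f(\hat X)[Z],Z}\le B\norm Z_F^2$ for all $Z\in V(\hat P,P)$.
\item With $a=A/2$ and some $\Lambda\ge B$, condition \eqref{eq:reg} holds at all $(X,P)\in\mathcal D$ with $\delta$ sufficiently small.
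\end{enumerate}
\end{lem}
\begin{proof}
For $t>0$, the matrix $\hat X+tP$ lies in $\Hp$ and its tangent space contains $V(\hat P,P)$. Letting $t\downarrow0$ proves part 1.

We have $G=\nabla^2f(\hat X)[E]+o(\delta)$, which gives the second inequality in \eqref{eq:reg}. Suppose that the first fails along a sequence with $\delta\to0$. On a subsequence the projectors converge to some $P$, and $E/\delta$ converges to some $z$ of norm one. By \eqref{eq:limit} and part 1,
\[
\ip{G,E}/\delta^2\to\ip{\nabla^2f(\hat X)[z],z}\ge A,
\]
which is a contradiction.
\end{proof}

\begin{lem}\label{lem:theta}
Let $(X,P)\in\mathcal D$ satisfy \eqref{eq:reg} and $0<\delta\le\hat\sigma_r/(4K)$. Then this point is noncritical, $\norm G\le\Lambda\delta$ and $\sqrt s\le2\Lambda\delta$. If also $0<\sqrt\alpha\le\hat\sigma_r/2$, then
\[
\sqrt s\ge\sqrt{bs}\ge\frac{a\delta}2,\qquad
\theta^2\le\frac{4\alpha}{\hat\sigma_r^2}+\frac{4K^2\delta^2}\alpha.
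\]
\end{lem}
\begin{proof}
Taking $Z$ of rank one in \eqref{eq:reg} gives $\norm G\le\Lambda\delta$. Taking $Z=G-P^\perp GP^\perp$, which has rank at most $2p$, gives
\begin{equation}\label{eq:Gt}
\norm{G_{11}}_F^2+2\norm{G_{21}}_F^2\le\Lambda^2\delta^2.
\end{equation}
By \eqref{eq:grad}, it follows that $s\le4\Lambda^2\delta^2$.

Take $\Sigma$ diagonal. The matrix $E'$ of Lemma~\ref{lem:align} equals $Jv$ for a tangent vector $v=(H_v,L_v)$ such that only the first $r$ columns of $L_v$ can be nonzero. By \eqref{eq:reg} and Lemma~\ref{lem:align},
\[
\D f[v]=\ip{G,E}-\ip{G,E-E'}\ge a\delta^2-\Lambda\delta^3/\hat\sigma_r\ge\tfrac34a\delta^2>0.
\]
So the point is noncritical. Moreover $\norm{Jv}_F\le\delta$ and $2\norm{L_v}_F^2\le\delta^2/\sigma_r^2$. If $\sqrt\alpha\le\hat\sigma_r/2$, then
\[
\hat g^i(v,v)\le b\delta^2(1+\alpha/\sigma_r^2)\le2b\delta^2.
\]
The inequality $\D f[v]^2\le s\,\hat g^i(v,v)$ now gives $bs\ge\frac9{32}a^2\delta^2\ge\frac14a^2\delta^2$.

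Finally, let $w_j$ be the squared norm of the $j$th column of $G_{21}$. By \eqref{eq:grad},
\[
\theta^2s=q(\xi,\xi)=\frac2b\sum_{j=1}^pw_j\,\frac{\sigma_j^2}{\sigma_j^2+\alpha}\cdot\frac\alpha{\sigma_j^2+\alpha}.
\]
For $j\le r$ the last factor is at most $4\alpha/\hat\sigma_r^2$, so these terms contribute at most $4\alpha s/\hat\sigma_r^2$. For $j>r$ the product of the two fractions is at most $\delta^2/\alpha$. By \eqref{eq:Gt}, these terms contribute at most $(\delta^2/\alpha)\Lambda^2\delta^2/b\le4K^2\delta^2s/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part 1, take $a$ and $\Lambda$ from Lemma~\ref{lem:reg} and let $\delta\to0$. By Lemma~\ref{lem:theta}, $s\to0$, so $\alpha=\varphi_{\log}(s)\to0$ and the second half of that lemma applies. Since $\alpha/s\to\infty$, we obtain, uniformly over points of $\mathcal D$ with $0<\delta\to0$,
\begin{equation}\label{eq:asymptotics}
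\frac{a\delta}2\le\sqrt s\le2\Lambda\delta,\qquad\alpha\to0,\qquad\frac{\delta^2}\alpha\to0,\qquad\theta\to0,\qquad\tau\to1.
\end{equation}
On $\Hp$ we also have $\bar R\le8\Lambda\delta/\sqrt\alpha\to0$. Lemma~\ref{lem:pointwise} now gives \eqref{eq:main}.

For part 2, put $m=a\sqrt\mu\ge200K^2/\varepsilon$. Then $\delta\le\hat\sigma_r/m^2\le\hat\sigma_r/(4K)$, so Lemma~\ref{lem:theta} gives
\[
\sqrt\alpha=\sqrt{\mu s}\le2mK\delta\le2K\hat\sigma_r/m\le\hat\sigma_r/2.
\]
The second half of the lemma then gives $\sqrt\alpha\ge m\delta/2$ and $\theta^2\le32K^2/m^2$. Hence $\theta\le6K/m\le\frac14$ and $\bar R\le16\Lambda/m$. Since $B_i\le4\Lambda$,
\[
4\bar R+5\theta B_i\le\frac{64\Lambda+120K\Lambda}m\le\frac{184K^2a}m\le\varepsilon A.
\]
Lemma~\ref{lem:pointwise} with $\tau=1$ completes the proof.
\end{proof}

\subsection{Metrics that do not depend on the cost}
For a Hermitian matrix $M$, let $f_M(X)=\frac12\norm{X-M}_F^2$. If $M\in\Hr$, this cost satisfies Assumption~\ref{assm:main} with $\hat X=M$ and $A=B=1$.

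\begin{thm}\label{thm:nogo}
Let $1\le r<p<n$, and let $g$ be any smooth Riemannian metric on $\Hp$. There is a dense $G_\delta$ set of matrices $M\in\Hr$ with the following property: every neighborhood of $M$ contains a point of $\Hp$ at which the Riemannian Hessian of $f_M$ under $g$ has a negative eigenvalue.
\end{thm}
\begin{proof}
Up to a constant, $f_M(X)=\frac12\norm X_F^2-\ip{M,X}$. Thus $\Hess f_M(X)$ is an affine function of $M$. For each integer $k\ge1$, let
\[
\mathcal C_k=\{M\in\Hr:\ \Hess f_M(X)\succeq0\text{ for all }X\in\Hp\text{ with }\norm{X-M}_F<1/k\}.
\]
This set is closed in $\Hr$. By the Baire category theorem, it suffices to show that it has empty interior.

Suppose that $M_0$ is an interior point. Choose a unit eigenvector $u$ of $M_0$ with eigenvalue $\lambda>0$, and orthonormal vectors $z,v_1,\dots,v_{p-r}$ in $\ker M_0$. For $t>0$ and independent uniform signs $e_0,\dots,e_{p-r}$, put
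\[
y=\sqrt\lambda\,u+\sqrt{2t}\,e_0z+\sqrt t\sum_{j=1}^{p-r}e_jv_j,\qquad
M=M_0-\lambda uu^*+yy^*,\qquad X=M_0+t\sum_{j=1}^{p-r}v_jv_j^*.
\]
Then $M\in\Hr$ and $X\in\Hp$, and both tend to $M_0$ as $t\to0$. For small $t$, every choice of signs therefore gives $\Hess f_M(X)\succeq0$. The mean of $M$ is $\bar M=X+2tzz^*$. By averaging, $\Hess f_{\bar M}(X)\succeq0$.

The gradient $\nabla f_{\bar M}(X)=-2tzz^*$ is orthogonal to $T_X\Hp$, so $X$ is a critical point of $f_{\bar M}$. At a critical point, the Hessian under any metric gives the second derivative along every curve. Let $X(\psi)$ be obtained from $X$ by replacing $v_1$ with $v_1\cos\psi+z\sin\psi$. Then
\[
f_{\bar M}(X(\psi))=f_{\bar M}(X)-t^2\sin^2\psi.
\]
The second derivative at $\psi=0$ is $-2t^2<0$, which is a contradiction.
\end{proof}

\begin{rem}\label{rem:unbounded}
For $g^2$ and $g^3$ the failure occurs at every $M_0\in\Hr$, and the Rayleigh quotient is unbounded below. In the notation of the proof, let $u_\psi=u\cos\psi+z\sin\psi$ and $z_\psi=z\cos\psi-u\sin\psi$. Take
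\[
X=M_0-\lambda uu^*+\lambda u_\psi u_\psi^*+t\sum_jv_jv_j^*,\qquad J\zeta=t(z_\psi v_1^*+v_1z_\psi^*).
\]
For the cost $f_{M_0}$, formula \eqref{eq:hessian} with $\alpha\equiv0$ gives $\rho^2=4-2\lambda t^{-1}\sin^2\psi$ and $\rho^3=1-\lambda t^{-1}\sin^2\psi$. Both tend to $-\infty$ when $t=\psi^3\downarrow0$.
\end{rem}

\section{The Riemannian conjugate gradient method}\label{sec:cg}
The usual local convergence theory does not apply at $\hat X$, because the damped metric degenerates there. We therefore prove directly that CG has the rate suggested by Theorem~\ref{thm:main}.

In this section the metric is $\hat g^3$ damped by $\varphi_{\log}$, with the retraction and transport of Section~\ref{sec:retraction}. As in \cite{ZHVZ}, we use the Polak--Ribi\`ere rule and, for least squares costs, the exact step along the tangent line. A subscript $k$ refers to the $k$th iterate.

\medskip
\noindent\textbf{Algorithm 1} (Restarted Riemannian CG under $\hat g^3$). Given a noncritical $(X_0,P_0)\in\mathcal D$ and $\vartheta\in(0,1)$, set $\eta_0=-\xi_0$ and $s_{\rm ref}=s_0$. For $k=0,1,\dots$:
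\begin{enumerate}
\item Set $t_k=-\ip{\nabla f(X_k),J\eta_k}/\ip{\nabla^2f(X_k)[J\eta_k],J\eta_k}$.
\item Retract $t_k\eta_k$ to obtain $(X_{k+1},P_{k+1})$. Stop if this point is critical. Otherwise compute $\alpha_{k+1}$, $\xi_{k+1}$ and $s_{k+1}$.
\item If $s_{k+1}\le\vartheta^2s_{\rm ref}$, restart with $\eta_{k+1}=-\xi_{k+1}$ and $s_{\rm ref}=s_{k+1}$.
\item Otherwise, with $\mathcal T=\mathcal T_{t_k\eta_k}$, set
\[
\eta_{k+1}=-\xi_{k+1}+\beta_{k+1}\mathcal T\eta_k,\qquad
\beta_{k+1}=\max\bigl\{0,\ \hat g^3(\xi_{k+1},\xi_{k+1}-\mathcal T\xi_k)/s_k\bigr\}.
\]
\end{enumerate}

One step needs a product $\nabla f(X)U$, a value of the quadratic form $\nabla^2f(X)$, the solution of the scalar equation for $\alpha$, and $O(np^2)$ further flops. The iterates lie in $\mathcal D$, so they can have small negative eigenvalues. To obtain a feasible output, replace these by zero. The result is PSD of rank at most $p$, and it is no farther from $\hat X$, since projection onto the PSD cone is nonexpansive.

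\begin{thm}\label{thm:cg}
Let Assumption~\ref{assm:main} hold, with $1\le r\le p$. Put $\kappa=B/A$ and $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $\ell$ be the smallest positive integer with $2\sqrt\kappa\,\gamma^\ell<\vartheta$. There is a constant $C$ such that, whenever $X_0\ne\hat X$ is sufficiently close to $\hat X$, Algorithm 1 is well defined, can stop only at $\hat X$, and satisfies
\[
\norm{X_k-\hat X}_F\le C\,\vartheta^{\lfloor k/\ell\rfloor}\norm{X_0-\hat X}_F.
\]
The rate per step, $\vartheta^{1/\ell}$, tends to $\gamma$ as $\vartheta\to0$. The required closeness may depend on $\vartheta$.
\end{thm}

A \emph{cycle} is a run of steps from the start or a restart to the next restart or stop. The theorem follows from the behavior of one cycle.

\begin{lem}\label{lem:cycle}
If $\delta_0=\norm{X_0-\hat X}_F>0$ is sufficiently small, then the first cycle is well defined and has at most $\ell$ steps. All its iterates, including the last, lie within $2\sqrt\kappa\,\delta_0$ of $\hat X$.
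\end{lem}
\begin{proof}
Suppose that the conclusion fails along a sequence of starting points with $\delta_0\to0$. All limits below are taken along this sequence. After passing to a subsequence, $P_0\to P$ and $E_0/\delta_0\to z_0$ with $\norm{z_0}_F=1$. Let $\Pi$ be the projection onto $V=V(\hat P,P)$, and let $\mathcal M$ be the restriction of $\Pi\nabla^2f(\hat X)$ to $V$. By \eqref{eq:limit} and Lemma~\ref{lem:reg}, $z_0\in V$ and $\mathcal M$ has spectrum in $[A,B]$.

Let $z_k$ and $d_k$ be the iterates and directions of linear CG for $\frac12\ip{z,\mathcal Mz}$ started at $z_0$, and put $y_k=\mathcal Mz_k$. We use the following classical facts \cite[Chapter 5]{NW}. Consecutive gradients $y_k,y_{k+1}$ are orthogonal, and $d_k\ne0$ when $y_k\ne0$. The norm $\norm{z_k}_{\mathcal M}=\ip{z_k,\mathcal Mz_k}^{1/2}$ is nonincreasing and is at most $2\gamma^k\norm{z_0}_{\mathcal M}$. Consequently
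\begin{equation}\label{eq:lincg}
\norm{z_k}_F\le\sqrt\kappa,\qquad\norm{y_k}_F\le2\sqrt\kappa\,\gamma^k\norm{y_0}_F.
\end{equation}

\emph{Limit of the gradient.} Suppose that $P_k\to P$ and $E_k/\delta_0\to z_k$ for some fixed $k$. We claim that
\begin{equation}\label{eq:gradlimit}
J\xi_k/\delta_0\to y_k,\qquad s_k/\delta_0^2\to\norm{y_k}_F^2,\qquad\norm{L_{\xi_k}}\to0,\qquad q(\xi_k,\xi_k)/\delta_0^2\to0.
\end{equation}
Here the left sides are taken to be zero when $X_k=\hat X$. If this happens infinitely often, then $z_k=0$, so it suffices to consider the terms with $X_k\ne\hat X$. By \eqref{eq:grad},
\[
J\xi_k=P_kG_kP_k+P_k^\perp G_k\Phi+\Phi G_kP_k^\perp,\qquad\Phi=X_k^2(X_k^2+\alpha_kI)^{-1}.
\]
Lemma~\ref{lem:align} and \eqref{eq:asymptotics} give $\Phi\to\hat P$. Also $G_k/\delta_0\to\nabla^2f(\hat X)[z_k]$. This proves the first limit. The second follows from $s_k=\ip{G_k,J\xi_k}$. The last two follow from \eqref{eq:asymptotics}, since
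\[
\norm{L_{\xi_k}}\le\Lambda\delta_k\max\{2/\hat\sigma_r,\ \delta_k/\alpha_k\},\qquad q(\xi_k,\xi_k)=\theta_k^2s_k.
\]

\emph{Induction.} We show that for each $k\le\ell$, along a subsequence, the cycle reaches iterate $k$ without ending, and
\begin{equation}\label{eq:induction}
P_k\to P,\quad E_k/\delta_0\to z_k,\quad J\eta_k/\delta_0\to d_k,\quad\norm{L_{\eta_k}}\to0,\quad\norm{y_k}_F\ge\vartheta\norm{y_0}_F.
\end{equation}
For $k=0$ this follows from \eqref{eq:gradlimit}. Assume it up to some $k<\ell$. Then $d_k\ne0$, so $t_k$ is eventually well defined and tends to the linear CG step $-\ip{y_k,d_k}/\ip{\mathcal Md_k,d_k}$. Lemma~\ref{lem:retraction} gives
\[
P_{k+1}\to P,\qquad E_{k+1}/\delta_0\to z_{k+1},\qquad J\mathcal T\eta_k/\delta_0\to d_k,\qquad J\mathcal T\xi_k/\delta_0\to y_k.
\]
In particular, \eqref{eq:gradlimit} holds for $k+1$. By \eqref{eq:lincg}, the iterates up to $k+1$ eventually lie within $2\sqrt\kappa\,\delta_0$ of $\hat X$. Since the conclusion of the lemma fails along our sequence, the cycle eventually does not end at $k+1$. Thus $s_{k+1}>\vartheta^2s_0$, and $\norm{y_{k+1}}_F\ge\vartheta\norm{y_0}_F$ in the limit.

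The transport preserves the coordinate $L$, so $q(\mathcal T\xi_k,\mathcal T\xi_k)=(\alpha_{k+1}/\alpha_k)\,q(\xi_k,\xi_k)$. Because $0\le\tau\le1$, we have $\alpha_{k+1}/\alpha_k\le\max\{1,s_{k+1}/s_k\}$, which is bounded. Hence $q$ contributes $o(\delta_0^2)$ to the numerator of $\beta_{k+1}$, and
\[
\beta_{k+1}\to\max\Bigl\{0,\frac{\ip{y_{k+1},y_{k+1}-y_k}}{\norm{y_k}_F^2}\Bigr\}=\frac{\norm{y_{k+1}}_F^2}{\norm{y_k}_F^2}.
\]
This is the coefficient of linear CG. Therefore $J\eta_{k+1}/\delta_0\to d_{k+1}$ and $\norm{L_{\eta_{k+1}}}\to0$, which completes the induction.

For $k=\ell$, the last inequality in \eqref{eq:induction} contradicts \eqref{eq:lincg} and the choice of $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cg}]
Choose $\delta_*>0$ such that points with $0<\delta\le\delta_*$ are noncritical, satisfy the two-sided bound on $\sqrt s$ in \eqref{eq:asymptotics}, and are valid starting points in Lemma~\ref{lem:cycle}. Put $C=8K\sqrt\kappa$ and let $\delta_0\le\delta_*/C$.

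We claim that after $j$ cycles the error is at most $4K\vartheta^j\delta_0$. This is clear for $j=0$. If it holds for $j$, then by Lemma~\ref{lem:cycle} the next cycle has at most $\ell$ steps, and its errors are at most $C\vartheta^j\delta_0\le\delta_*$. Its last iterate either equals $\hat X$ or satisfies
\[
\delta\le\frac{2\sqrt s}a\le\frac{2\vartheta^{j+1}\sqrt{s_0}}a\le4K\vartheta^{j+1}\delta_0.
\]
This proves the claim. At least $\lfloor k/\ell\rfloor$ cycles are complete after $k$ steps, which gives the stated bound.

If $\gamma=0$, then $\ell=1$ and $\vartheta^{1/\ell}\to0$. Otherwise $\ell\to\infty$ as $\vartheta\to0$, and $2\sqrt\kappa\,\gamma^\ell<\vartheta\le2\sqrt\kappa\,\gamma^{\ell-1}$ gives $\vartheta^{1/\ell}\to\gamma$.
\end{proof}

\section{Conclusion}
Near a generic rank-deficient minimizer, no metric fixed in advance keeps the Riemannian Hessian positive semidefinite. Adding a Grassmannian term weighted by the norm of the gradient repairs both $g^2$ and $g^3$. The Rayleigh quotients then obey the optimal limits $[2A,4B]$ and $[A,B]$ along every approach to the minimizer, and restarted CG under the damped embedded metric has the corresponding local rate. The results are local and require $\nabla f(\hat X)=0$. We do not treat rank-deficient minimizers with nonzero gradient.

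\appendix
\section{Calculations for the Riemannian Hessian}\label{app:hessian}
We prove Proposition~\ref{prop:hessian} in the coordinates $(S,N)$ of \eqref{eq:chart}, with $W=I$. Regard $\zeta=(H,L)$ and $\zeta'=(H',L')$ as constant vector fields in these coordinates, and write $\hat g=\hat g^i$. By the Koszul formula,
\begin{equation}\label{eq:koszul}
h(\zeta,\zeta)=\partial_\zeta^2f-\hat g(\nabla_\zeta\zeta,\xi),\qquad
\hat g(\nabla_\zeta\zeta,\zeta')=\partial_\zeta\hat g(\zeta,\zeta')-\tfrac12\partial_{\zeta'}\hat g(\zeta,\zeta),
\end{equation}
where everything is evaluated at $(\Sigma,0)$.

\subsection{The second derivative of the cost}
Let $X(t)$ be the first component of $\Psi(\Sigma+tH,tL)$. Then $X'(0)=J\zeta$ and
\[
X''(0)=[\Omega(L),[\Omega(L),X]]+2[\Omega(L),\diag(H,0)]
=\bmat{-L^*L\Sigma-\Sigma L^*L&2HL^*\\2LH&2L\Sigma L^*}.
\]
Therefore
\begin{equation}\label{eq:fsecond}
\partial_\zeta^2f=\ip{\nabla^2f(X)[J\zeta],J\zeta}-2\ip{LG_{11},L\Sigma}+4\ip{G_{21},LH}+2\ip{G_{22}L,L\Sigma}.
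\end{equation}

\subsection{The connection}
The power series of the exponential gives
\[
e^{-\Omega(N)}\partial_\zeta e^{\Omega(N)}=\Omega(L)-\tfrac12[\Omega(N),\Omega(L)]+O(\norm N^2).
\]
The term $-\frac12[\Omega(N),\Omega(L)]$ is block diagonal, with upper block $\omega(N,L)=\frac12(N^*L-L^*N)$. At $\Psi(S,N)$, the field $\zeta$ thus has the coordinates $(H+[\omega(N,L),S],\,L)+O(\norm N^2)$ in the frame $W_N$. Hence
\begin{align*}
\hat g(\zeta,\zeta')={}&c\ip{H,H'}+c\ip{H,[\omega(N,L'),S]}+c\ip{H',[\omega(N,L),S]}\\
&+2b\ip{LS,L'S}+2b\alpha\ip{L,L'}+O(\norm N^2).
\end{align*}
Differentiate at $(\Sigma,0)$, using $\omega(L,L)=0$ and $\omega(L',L)=-\omega(L,L')$:
\begin{align*}
\partial_\zeta\hat g(\zeta,\zeta')&=c\ip{H,[\omega(L,L'),\Sigma]}+2b\ip{LH,L'\Sigma}+2b\ip{L\Sigma,L'H}+2b\,\D\alpha[\zeta]\ip{L,L'},\\
\tfrac12\partial_{\zeta'}\hat g(\zeta,\zeta)&=-c\ip{H,[\omega(L,L'),\Sigma]}+2b\ip{L\Sigma,LH'}+b\,\D\alpha[\zeta']\norm L_F^2.
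\end{align*}
Since $\omega(L,L')$ is skew-Hermitian,
\[
\ip{H,[\omega(L,L'),\Sigma]}=2\Re\tr\bigl(H\omega(L,L')\Sigma\bigr)=\ip{LH,L'\Sigma}-\ip{L\Sigma,L'H}.
\]
The second formula in \eqref{eq:koszul} becomes
\begin{align*}
\hat g(\nabla_\zeta\zeta,\zeta')={}&2(b+c)\ip{LH,L'\Sigma}+2(b-c)\ip{L\Sigma,L'H}-2b\ip{L\Sigma,LH'}\\
&+2b\,\D\alpha[\zeta]\ip{L,L'}-b\,\D\alpha[\zeta']\norm L_F^2.
\end{align*}
Insert $\zeta'=\xi$ from \eqref{eq:grad} and subtract the result from \eqref{eq:fsecond}. This gives \eqref{eq:hessian} with
\begin{align*}
R_i(\zeta)={}&2\ip{G_{22}L,L\Sigma}+2\Bigl(\frac bc-1\Bigr)\ip{LG_{11},L\Sigma}+4\ip{G_{21},LH}\\
&-2\Bigl(1+\frac cb\Bigr)\ip{G_{21}\Sigma^2D^{-1},LH}-2\Bigl(1-\frac cb\Bigr)\ip{G_{21}\Sigma D^{-1}H,L\Sigma}.
\end{align*}
For $i=2$ we have $c/b=\frac12$. For $i=3$ we have $c/b=1$, and $I-\Sigma^2D^{-1}=\alpha D^{-1}$. These give the stated expressions for $R_2$ and $R_3$.\qed

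\end{document}
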